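# Beyond Multi-Link Search: It Is NP-Hard to Learn a Sparse Approximate DAG for a Positive Bounded-Degree Belief Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-link lookahead search has been proposed as the remedy for pseudo-independent (PI) models, on which single link search fails. We show that PI submodels of bounded size can be combined so that no polynomial time search succeeds, unless NP = RP. The data come from a belief network over $n$ binary variables that has bounded degree and conditional probabilities bounded away from zero. The learner must return a DAG over the same variables, with no hidden ones. It may use $\gamma n^2$ arcs for a constant $\gamma>0$, although $O(n)$ suffice. It is nevertheless NP-hard, under randomized reductions, to find such a DAG on which some choice of tables comes within Kullback-Leibler divergence $\gamma n$, or total variation distance 0.99, of the true model. The bounds $\gamma n^2$ and $\gamma n$ are optimal up to the constant. The result concerns the worst case, and the degree bound is a large constant.

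## 1 INTRODUCTION

Algorithms that learn Bayesian networks (BNs) from data [Chow 68, Spirtes 91, Cooper 92] rest on the hope that a sparse network can be found whenever one generated the data. Polynomially many cases contain enough information to approximate such a network [Brustle 20]. The difficulty lies in the search.

Xiang, Wong and Cercone [Xiang 96] showed that single link search fails on pseudo-independent (PI) models, in which variables are collectively dependent although their proper subsets are independent. They recommended multi-link lookahead or other heuristics, and such procedures were subsequently developed [Hu 97]. For undirected models, examining small sets of variables does suffice. A BN with bounded degree and probabilities bounded away from zero can be learned in polynomial time as a factor graph [Abbeel 06]. This leaves the question of whether any efficient procedure can learn it as a BN.

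Earlier hardness results do not answer this question. Optimizing a score is NP-hard when the data are arbitrary [Chickering 96, Dasgupta 99]. Finding an exact independence map (I-map) with the fewest parameters is NP-hard in the large sample limit [Chickering 04], even under the promise that a given parameter bound can be met [Bhattacharyya 24]. These results leave room for an algorithm that, on data from a sparse network, returns a somewhat larger network with a small error. That is all one normally asks of a learning algorithm.

We show that no such polynomial time algorithm exists unless NP = RP. Let the data come from a BN over $n$ binary variables with degree at most $k$ and table entries at least $\alpha$, for certain absolute constants $k$ and $\alpha>0$. It is then hard to find a DAG over these variables with at most $\gamma n^2$ arcs that can achieve divergence $\gamma n$ or total variation distance 0.99. It is hard even to find the variable ordering of such a DAG. For comparison, any complete DAG is an exact I-map with fewer than $n^2/2$ arcs, and the empty DAG achieves divergence at most $n$.

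Several ingredients are borrowed. Encoding a choice in a distribution with several sparse factorizations goes back to [Chickering 04], and our conflict graph is that of [Feige 96]. We use expansion to exclude short parity relations, as in [Ben-Sasson 01], and the reversal of a Markov chain to make copies interchangeable, as in [Besag 89]. The conditioning argument in Section 4.2 is in the style of [Raghavendra 12].

Section 2 fixes the terminology. Section 3 constructs the models. Section 4 shows that every sparse approximation of them solves an NP-hard problem. Section 5 discusses the scope of the result.

## 2 TERMINOLOGY

Let $N$ be a set of $n$ binary variables. Sums of bits are taken in $\mathbb F_2$, and logarithms are to base 2. A *probabilistic domain model* (PDM) is a joint distribution $P$ over $N$.

A BN $Q$ over $N$ consists of a DAG with node set $N$ and a table $Q(X\mid\Pi_X)$ for each variable $X$ with parent set $\Pi_X$. We say that $Q$ *follows* an ordering of $N$ if parents precede their children. A PDM is a *$(k,\alpha)$-model* if it is represented by a BN in which each node has at most $k$ neighbors and each table entry is at least $\alpha$.

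We write $H$ for entropy, and we measure error by
$$KL(P\|Q)=\sum_x P(x)\log\frac{P(x)}{Q(x)},\qquad TV(P,Q)=1-\sum_x\min(P(x),Q(x)).$$

An instance of the *selection problem* consists of $m$ disjoint nonempty *groups* of *options*, together with a set of *conflicts*. A conflict is a pair of options from different groups. A *selection* is a set of options with at most one from each group and no two in conflict. It is *full* if it has size $m$.

We use the following consequence of the PCP theorem and parallel repetition [Arora 98, Raz 98, Feige 98]. For each $\varepsilon>0$ there is a constant $d$ with this property. Among systems of two-variable constraints in which each variable has at most $d$ values and occurs in at most $d$ constraints, it is NP-hard to distinguish satisfiable systems from those in which at most a fraction $\varepsilon$ of the constraints can be satisfied.

Make each constraint a group whose options are its satisfying pairs of values. Let options from different groups conflict when they give different values to one variable. This yields the form we need.

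**Fact** *Let $\varepsilon=2^{-19}$. There are constants $a$ and $\Delta$ such that the following is NP-hard. Given an instance with at most $a$ options per group and at most $\Delta$ conflicts per option, distinguish the case that a full selection exists from the case that every selection has size at most $\varepsilon m$.*

From now on, $\varepsilon$, $a$ and $\Delta$ are fixed, $m$ is sufficiently large, and *bounded* means bounded independently of the instance. We assume that there are at least $m/2$ conflicts. Otherwise, picking an option from each group and deleting one member of each conflict gives a selection larger than $m/2$.

## 3 MASKED MODELS

We associate a PDM with each instance of the selection problem. Let $q=3/\varepsilon$. Replace each conflict $\{o,o'\}$ by $q$ parallel *ties* with ends $o$ and $o'$. Let $E$ be the set of ties. With $\rho=qa\Delta$, we have $3m\le |E|\le\rho m$.

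Fix an integer $w\ge12$ with $2^w\ge2^{17}\rho w$, and put
$$s=\lfloor m/(2^{14}w)\rfloor\ \ge\ m/(2^{15}w).$$
Choose $w$ independent uniform injections of $E$ into $\{1,\dots,m\}\times\{1,\dots,\rho\}$. For a tie $e$, let $\Gamma(e)$ be the set of first coordinates of its $w$ images, regarded as a set of groups. Then $|\Gamma(e)|\le w$, and each group lies in at most $w\rho$ of these sets.

A group is *unique* for $I\subseteq E$ if it lies in $\Gamma(e)$ for exactly one $e\in I$. We call $\Gamma$ *expanding* if every $I$ with $s\le|I|\le2s$ has at least $w|I|/2$ unique groups.

**Lemma 1** *$\Gamma$ is expanding with probability at least $1-2^{1-ws}$.*

Proof:

Fix $I$ of size $u\in[s,2s]$, and reveal its $wu$ first coordinates one at a time. Each repeats an earlier one with conditional probability at most
$$\frac{wu\rho}{\rho m-u}\le\frac{2wu}{m}\le2^{-12}.$$
The probability of $wu/4$ or more repeats is therefore at most $2^{wu}2^{-3wu}$. With fewer repeats, at least $wu/2$ groups occur exactly once.

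There are at most $(3\rho m/u)^u\le(2^{17}\rho w)^u\le2^{wu}$ sets of size $u$. Summing $2^{-wu}$ over $u\ge s$ gives the bound. □

Two groups *interact* if they lie in a common $\Gamma(e)$. Each group interacts with at most $w^2\rho$ others. Color the groups greedily so that interacting groups have different colors, and renumber them in order of color.

Let $K(j)$ consist of $j$ and all groups reachable from $j$ by a chain of interactions with decreasing numbers. Colors strictly decrease along such a chain, so $K(j)$ has bounded size. A *context* $\tau$ for $j$ assigns to each group in $K(j)$ one of its options, without regard to conflicts.

The model has a noise parameter $\eta$, specified below. A case is generated in three steps.

*Step 1.* Draw independent fair bits $L^0_1,\dots,L^0_m$. For each tie $e$, let $C_e$ be $\sum_{j\in\Gamma(e)}L^0_j$, flipped independently with probability $\eta$. Writing $\phi(0)=1-\eta$ and $\phi(1)=\eta$, the distribution of $(L^0,C)$ is
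$$\pi(l,c)=2^{-m}\prod_{e\in E}\phi\Big(c_e+\sum_{j\in\Gamma(e)}l_j\Big).\tag{1}$$

*Step 2.* Define the lazy Gibbs update
$$\kappa_j(y'\mid y;\,l,c)=(1-\eta)\,\mathbf 1[y'=y]+\eta\,\pi(l_j=y'\mid l_{-j},c).\tag{2}$$
It involves only the groups that interact with $j$ and the ties with $j\in\Gamma(e)$.

For $j=1,\dots,m$ and each context $\tau$ for $j$, draw a bit $L^\tau_j$ from $\kappa_j(\cdot\mid L^0_j;\,l,C)$ with fresh randomness. Here, for a group $i$ interacting with $j$, we take $l_i=L_i^{\tau|K(i)}$ if $i<j$ and $l_i=L^0_i$ if $i>j$. In the first case $K(i)\subseteq K(j)$, so the restriction is defined.

We call $L^0_j$ and the bits $L_j^\tau$ the *copies* of group $j$. The copy $L_j^\tau$ *belongs to* the option $\tau(j)$. The copy $L^0_j$ belongs to an arbitrary fixed option of group $j$.

*Step 3.* For each tie $e$ with ends $o$ and $o'$, independently draw two *shares* $R_{e,o}$ and $R_{e,o'}$, uniformly subject to
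$$R_{e,o}+R_{e,o'}=C_e.\tag{3}$$
For each copy $L$ belonging to an option $o$, form the *masked copy*
$$M[L]=L+\sum_{e\text{ with end }o}R_{e,o}.\tag{4}$$

The domain $N$ consists of the shares and the masked copies only. Their distribution $P$ is the *masked model*. Each group has boundedly many contexts, so $m\le n\le\lambda m$ for an integer constant $\lambda$ that does not depend on $\eta$. We set $\eta=(12\lambda)^{-2}$.

By Equations (3) and (4), a configuration $x$ of $N$ determines all the bits $C_e$ and all the copies. Its *noise vector* $\xi(x)$ consists of the bits
$$C_e+\sum_{j\in\Gamma(e)}L^0_j\qquad\text{and}\qquad L^\tau_j+L^0_j.$$
The map $\xi$ is linear, and we denote its kernel by $Z$. A point of $Z$ is specified freely by $L^0$ and one share of each tie. Hence $Z$ has dimension $r=m+|E|$.

**Theorem 2** *There are constants $k$ and $\alpha>0$ such that the following hold for every masked model $P$.*

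**S1** *Cases from $P$ can be generated in polynomial time, and $P$ can be written down in polynomial time as a product of factors of bounded size.*

**S2** *If the instance has a full selection, then $P$ is a $(k,\alpha)$-model.*

**S3** *$P(x)=2^{-r}p(\xi(x))$, where the distribution $p$ of the noise vector satisfies $p(\xi)\le\eta^{|\xi|}$ and $|\xi|$ is the number of 1s in $\xi$.*

We first explain the purpose of the construction. To read a copy of group $j$, a network needs all the shares at some option of that group. One share of each tie is a fair coin and can be placed early at no cost. Placing both shares reveals $C_e$, and a large set of the bits $C_e$ has no sparse description while the copies are unreadable. A full selection makes every group readable without revealing any $C_e$. Step 2 lets the copies be noisy, so that $P$ is positive, while any full selection can still supply the originals.

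Proof:

The configurations of $N$ correspond one-to-one to the choices of $C$, the copies, and one share per tie. Therefore
$$P(x)=2^{-|E|}\,\pi(L^0,C)\prod_{j,\tau}\kappa_j(L^\tau_j\mid L^0_j;\,\cdot\,),\tag{5}$$
with the remaining arguments as in Step 2. Each copy and each $C_e$ is a sum of boundedly many variables of $N$. Together with Equation (1) and Steps 1 to 3, this gives S1.

The factors of Equation (1) at $(L^0,C)$ depend only on $\xi$. So does the indicator in Equation (2). The conditional probability in Equation (2) is a function of the residuals $C_e+\sum_{i\in\Gamma(e)}l_i$ for ties with $j\in\Gamma(e)$, where $l_j=L^\tau_j$. These residuals are sums of bits of $\xi$. Thus $P$ is constant on each coset of $Z$. In the order of generation, each bit of $\xi$ equals 1 with conditional probability at most $\eta$. This gives S3.

For S2, let $t$ be a full selection, and write $L^t_j$ for the copy of $j$ whose context agrees with $t$. Put
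$$l^{(j)}=(L^t_1,\dots,L^t_j,L^0_{j+1},\dots,L^0_m).$$
The update that produced $L^t_j$ is conditioned on the coordinates that $l^{(j-1)}$ and $l^{(j)}$ have in common. Equation (2) satisfies detailed balance:
$$\pi(l^{(j-1)},C)\,\kappa_j(L^t_j\mid L^0_j;\,\cdot\,)=\pi(l^{(j)},C)\,\kappa_j(L^0_j\mid L^t_j;\,\cdot\,).$$
Applying this for $j=1,\dots,m$ turns Equation (5) into
$$P(x)=2^{-|E|}\,2^{-m}\prod_e\phi\Big(C_e+\sum_{j\in\Gamma(e)}L^t_j\Big)\prod_j\kappa_j(L^0_j\mid L^t_j;\,\cdot\,)\prod_{j,\ \tau\ne t|K(j)}\kappa_j(L^\tau_j\mid L^0_j;\,\cdot\,).\tag{6}$$

Each tie has at most one end in $t$. Call the share at that end *early*, choosing either share if neither end is in $t$. Call the other share *late*. Order $N$ in five blocks:

1. the early shares;
2. the variables $M[L^t_j]$;
3. the late shares;
4. the variables $M[L^0_j]$, in decreasing order of $j$;
5. the other masked copies, in increasing order of $j$.

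These blocks match the five parts of Equation (6). The first two blocks are fair coins. Every share at an option of $t$ is early, so these two blocks determine $L^t$. The factor for tie $e$ is therefore a conditional distribution of its late share given earlier variables.

After the third block, all shares are available. The factor for $L^0_j$ involves only $C$, $L^t$ and copies $L^0_i$ with $i\ge j$. It is thus a conditional distribution of $M[L^0_j]$ given earlier variables. The factors for the last block are conditional distributions given earlier variables by Step 2.

Hence Equation (6) is a BN over $N$. Each factor involves boundedly many variables, and each variable occurs in boundedly many factors, so the degree is at most a constant $k$. At most $w\rho$ factors of Equation (1) contain $l_j$, and each lies in $[\eta,1]$. Every table entry is therefore at least $\alpha=\eta^{w\rho+1}/2$. □

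Masked models contain the PI models of [Xiang 96] as submodels. Take two copies of a group $j$ that belong to different options $o$ and $o'$, at least one of which has a conflict. Let $T$ consist of the two masked copies and all shares at $o$ and $o'$. No tie joins $o$ to $o'$, so on $Z$ these shares and $L^0_j$ are unconstrained. By S3, every proper subset of $T$ consists of independent fair bits. Yet the sum over $T$ is 0 with probability at least $1-2\eta$. This is the distribution constructed in Theorem 1 of [Xiang 96], on a bounded number of variables.

## 4 BEHAVIOR OF POLYNOMIAL TIME ALGORITHMS

We now show that a large selection can be read from the ordering of any sparse BN that approximates a masked model. In Sections 4.1 and 4.2, we assume that $\Gamma$ is expanding.

### 4.1 ORDERINGS AND PARITY RELATIONS

Fix an ordering of $N$. A set of variables *exposes* a tie if it contains both of its shares. Let $W$ be the shortest initial segment that exposes $3m$ ties. Each variable exposes at most one new tie, so $W$ exposes exactly $3m$.

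An option is *ready* in a set of variables if the set contains all the shares at that option. A group is ready if one of its options is. We call the ordering *informative* if more than $2\varepsilon m$ groups are ready in $W$.

**Lemma 3** *From an informative ordering, a selection of size greater than $\varepsilon m$ can be computed in polynomial time.*

Proof:

Pick one ready option from each ready group. If two of them conflict, then all $q$ ties between them are exposed. There are thus at most $3m/q=\varepsilon m$ such conflicts. Delete one option from each. □

Regard each variable as a linear function on $Z$. We say that $X$ is *free* of a set of variables if it is not in their span. The *rank* of a set is the dimension of its span, so $N$ has rank $r$.

If every variable could see all its predecessors, exactly $r$ variables would be free. The next lemma shows that small parent sets leave many more. Put $b=s/(q\Delta)$, which is linear in $m$.

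**Lemma 4** *Suppose the ordering is not informative. Let $F\subseteq N$. For each $X$, let $\Pi_X$ be a set of predecessors of $X$ with $|\Pi_X|+|F|+1\le b$. Then at least $r+m$ variables $X$ are free of $\Pi_X\cup F$.*

Proof:

Call $T\subseteq N$ a *relation* if its sum vanishes on $Z$. The relations form a vector space under symmetric difference.

On $Z$, all copies of group $j$ have a common value $L_j$. Using Equation (4), expand the sum over $T$ as a linear form in the $L_j$ and the shares, treated as independent symbols. The only constraints that $Z$ imposes on these symbols are
$$g_e:=R_{e,o}+R_{e,o'}+\sum_{j\in\Gamma(e)}L_j=0\qquad(e\in E).$$
The forms $g_e$ involve disjoint pairs of shares. Hence the expansion of a relation $T$ equals $\sum_{e\in I(T)}g_e$ for a unique $I(T)\subseteq E$, and the map $T\mapsto I(T)$ is linear. Each variable contributes at most $q\Delta$ shares, so $|I(T)|\le q\Delta|T|$.

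Put $W'=W\cup F$. Each share is at only one option, so at most $2\varepsilon m+|F|\le2\varepsilon m+s$ groups are ready in $W'$. Call a relation *short* if it lies in $W'$ and has at most $b$ elements. Let $I^*$ be the union of $I(T)$ over all short relations.

We first show that $|I^*|<s$. Suppose not. Each short relation has $|I(T)|\le s$, so there is a family of short relations for which the union $I$ of the sets $I(T)$ satisfies $s\le|I|\le2s$.

Let $j$ be a group that is unique for $I$ and is not ready in $W'$. Choose $T$ in the family so that $I(T)$ contains the one tie $e\in I$ with $j\in\Gamma(e)$. Then $L_j$ has coefficient 1 in the expansion of $T$. So $T$ contains an odd number of masked copies of $j$, and hence an odd number belonging to some option $o$ of $j$.

Since $o$ is not ready, some share $R_{e',o}$ lies outside $W'$, and therefore outside $T$. This share has coefficient 1 in the expansion, so $e'\in I(T)\subseteq I$. Thus group $j$ contains an end of a tie in $I$, and there are at most $2|I|$ such groups. Counting the unique groups of $I$ gives
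$$w|I|/2\le2\varepsilon m+s+2|I|\le2\varepsilon m+3|I|.$$
As $w\ge12$, this implies $2\varepsilon m\ge ws/4\ge2^{-17}m$, contradicting $\varepsilon=2^{-19}$. Hence $|I^*|<s$.

Next, let $\mathcal R$ be the space of all relations contained in $W'$. The indicator vectors of $\Gamma(e)$ for the $3m$ ties exposed by $W$ lie in $\mathbb F_2^m$. Their linear dependencies therefore form a space of dimension at least $2m$. For each dependency $J$, the set of all shares of ties in $J$ is a relation $T\in\mathcal R$ with $I(T)=J$. So $\dim I(\mathcal R)\ge2m$.

Each $X\in W\setminus F$ that is not free of $\Pi_X\cup F$ gives a short relation that contains $X$ and lies in $\{X\}\cup\Pi_X\cup F$. These relations are linearly independent, because $X$ is the last element of its relation outside $F$. Let $\mathcal R'$ be their span. Then $\dim I(\mathcal R')\le|I^*|<s$, and so
$$\dim\mathcal R-\dim\mathcal R'\ge\dim I(\mathcal R)-\dim I(\mathcal R')\ge2m-s.$$
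Since $\dim\mathcal R=|W'|-\operatorname{rank}(W')$, the number of free variables in $W\setminus F$ is
$$|W'|-|F|-\dim\mathcal R'\ \ge\ \operatorname{rank}(W')+2m-s-|F|\ \ge\ \operatorname{rank}(W')+m.$$

Finally, add the remaining variables to $W'$ in the given order. Exactly $r-\operatorname{rank}(W')$ of them increase the rank, and each of these is free. □

### 4.2 THE ERROR OF A SPARSE NETWORK

Each additional free variable costs the network one bit, while the noise accounts for much less than $m$ bits in total. To cover total variation distance as well, we prove this for every distribution $\mu$ near $P$.

**Proposition 5** *Fix $\sigma\ge0$ and put $D=\lfloor b/(1+8\lambda\sigma)\rfloor-1$. Let $Q$ be a BN over $N$ with at most $Dm/8$ arcs that follows an ordering which is not informative. Then every distribution $\mu$ with $KL(\mu\|P)\le\sigma$ satisfies*
$$\mathbb E_\mu\log\frac{P(x)}{Q(x)}\ \ge\ \frac m2-2\sigma.$$

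Proof:

Call a variable *light* if it has at most $D$ parents. At most $m/8$ variables are not light.

For $F\subseteq N$, let $f(F)$ be the divergence of the law of $(\xi,F)$ under $\mu$ from its law under $P$. The function $f$ is nondecreasing and takes values in $[0,\sigma]$.

Start with $F=\emptyset$. Whenever a light variable $X$ is free of $\Pi_X\cup F$ and satisfies
$$H_\mu(X\mid\xi,F,\Pi_X)\le1-\frac1{8\lambda},$$
add $X$ and $\Pi_X$ to $F$. By S3, such an $X$ is a fair coin under $P$ given $(\xi,F,\Pi_X)$. By the chain rule for divergence, each addition increases $f$ by at least $1/(8\lambda)$. The process therefore stops with $|F|\le8\lambda\sigma(D+1)$, so that $D+|F|+1\le b$.

Apply Lemma 4, using the actual parents for light variables and empty sets for the others. At least $r+7m/8$ light variables are free. Since the process has stopped, each of them has $H_\mu(X\mid\Pi_X)\ge1-1/(8\lambda)$. Consequently,
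$$\mathbb E_\mu[-\log Q]\ \ge\ \sum_XH_\mu(X\mid\Pi_X)\ \ge\ r+\frac{7m}8-\frac n{8\lambda}\ \ge\ r+\frac{3m}4.\tag{7}$$

For any function $g$, Jensen's inequality gives $\mathbb E_\mu g\le KL(\mu\|P)+\log\mathbb E_P2^g$. Take $g=-\frac12\log p(\xi)$. By S3,
$$\mathbb E_P2^g=\sum_\xi\sqrt{p(\xi)}\le(1+\sqrt\eta)^n.$$
Our choice of $\eta$ now yields
$$\mathbb E_\mu[-\log P]\ \le\ r+2\sigma+3n\sqrt\eta\ \le\ r+2\sigma+\frac m4.\tag{8}$$
Subtracting (8) from (7) proves the proposition. □

**Corollary 6** *For each $\delta\in(0,1)$ there is $\gamma>0$ such that the following holds for large $m$. If a BN $Q$ over $N$ has at most $\gamma n^2$ arcs, and $KL(P\|Q)\le\gamma n$ or $TV(P,Q)\le1-\delta$, then every ordering that $Q$ follows is informative.*

Proof:

Take $\sigma=\log(2/\delta)$. Then $D$ is linear in $m$, so we can choose $\gamma\le1/(4\lambda)$ with $\gamma n^2\le Dm/8$. Suppose $Q$ follows an ordering that is not informative.

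Proposition 5 with $\mu=P$ gives $KL(P\|Q)\ge m/2-2\sigma>\gamma n$.

If $TV(P,Q)\le1-\delta$, let $A=\{x:Q(x)\ge\delta P(x)/2\}$. Then
$$\delta\le\sum_x\min(P(x),Q(x))\le P(A)+\delta/2.$$
The distribution $\mu=P(\cdot\mid A)$ therefore satisfies both $KL(\mu\|P)\le\sigma$ and $\mathbb E_\mu\log(P/Q)\le\sigma$. Proposition 5 gives $m\le6\sigma$, which is false for large $m$. □

### 4.3 THE HARDNESS OF LEARNING

Call an ordering *$(\gamma,\delta)$-adequate* for a PDM $P$ if some BN $Q$ over the same variables follows it, has at most $\gamma n^2$ arcs, and satisfies $KL(P\|Q)\le\gamma n$ or $TV(P,Q)\le1-\delta$. For large $n$, every $(k,\alpha)$-model has an adequate ordering. An algorithm that returns the DAG of such a $Q$ also provides one.

**Theorem 7** *There are constants $k$ and $\alpha>0$, and for each $\delta\in(0,1)$ a constant $\gamma>0$, with the following property. Suppose a randomized algorithm runs in time polynomial in $n$ and, given independent cases from any $(k,\alpha)$-model with $n$ sufficiently large, returns a $(\gamma,\delta)$-adequate ordering with probability at least $1/2$. Then NP = RP. This remains true if the algorithm is also given the model exactly, as a product of factors of bounded size.*

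Proof:

Given an instance of the selection problem, draw $\Gamma$ and construct the masked model. Run the algorithm for its allotted time, using S1 to supply the cases and the factors. Simulating the rational probabilities with fair coins introduces only an exponentially small error. Accept if the algorithm returns an informative ordering.

If every selection has size at most $\varepsilon m$, we never accept. This follows from Lemma 3, whose proof does not use expansion.

If a full selection exists, the masked model is a $(k,\alpha)$-model by S2. With probability at least $1/2-o(1)$, $\Gamma$ is expanding and the returned ordering is adequate. By Corollary 6, we then accept.

The NP-hard problem of Section 2 is thus solved in randomized polynomial time with one-sided error. □

A DAG with more than $\gamma n^2$ arcs has a node with more than $\gamma n$ parents, whose table has more than $2^{\gamma n}$ entries. Hence, unless NP = RP, no polynomial time algorithm that outputs a BN over $N$ with explicit tables learns all $(k,\alpha)$-models to either accuracy.

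Replacing the tables by decision trees [Friedman 96] allows many parents at little cost. It does not remove the difficulty.

**Corollary 8** *For a sufficiently small constant $\gamma>0$, Theorem 7 also holds when an adequate ordering means one followed by a BN $Q$ over $N$, with any number of arcs, such that $KL(P\|Q)\le\gamma n$ and each table is a decision tree with at most $2^{\gamma n}$ leaves.*

Proof:

Suppose that a full selection exists, $\Gamma$ is expanding, and $Q$ has such trees and follows an ordering that is not informative. It suffices to show that $KL(P\|Q)>\gamma n$.

By S2, each value of a variable has probability at least $\beta=\alpha^{k+1}/2$ given any values of other variables. We may assume that no tree queries a variable twice on one path. Put $D=\lfloor b\rfloor-1$. The expected number of trees in which a case follows a path longer than $D$ is at most $n2^{\gamma n}(1-\beta)^D$. For small $\gamma$, this is below $m/8$.

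For each case, apply Lemma 4 with $F=\emptyset$. Take $\Pi_X$ to be the set queried on the path in the tree of $X$, or the empty set if that path is longer than $D$. At a leaf where $X$ is free of the queried set, $X$ is a fair coin by S3, so its expected logarithmic loss there is at least 1. Hence $\mathbb E_P[-\log Q]\ge r+7m/8$. Inequality (8) with $\mu=P$ and $\sigma=0$ gives $KL(P\|Q)\ge5m/8>\gamma n$. □

## 5 REMARKS

PI submodels cause two separate difficulties. The first, identified in [Xiang 96], is that a single link does not reveal a collective dependency. When the submodels have bounded size, examining small sets of variables overcomes it. The second is that a PI submodel does not indicate which of its variables should come last, and these choices constrain one another across the domain. Theorem 7 shows that this second difficulty is NP-hard even when every local factor is known. Unless NP = RP, no lookahead depth, scoring metric or heuristic overcomes it on all $(k,\alpha)$-models in polynomial time.

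The theorem also separates directed from undirected learning. The same models can be learned efficiently as factor graphs [Abbeel 06]. The hard step is to convert the result into a sparse BN, although one is known to exist.

The result has three limits:

- It concerns networks over the domain variables. Steps 1 to 3 describe a masked model with hidden variables and require no selection. We therefore prove nothing about learners that may add hidden variables, or that use dense DAGs with arbitrary circuits as tables.
- It is a worst case result that relies on exact parity structure. It does not conflict with guarantees that assume faithfulness.
- The constant $k$ is very large, and $\alpha$ and $\gamma$ are very small. Networks with one parent per node can be learned efficiently [Chow 68]. We do not know the least number of parents for which Theorem 7 holds.

## References

[Abbeel 06] P. Abbeel, D. Koller and A. Y. Ng. Learning factor graphs in polynomial time and sample complexity. *JMLR* 7, 2006.

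[Arora 98] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM* 45, 1998.

[Ben-Sasson 01] E. Ben-Sasson and A. Wigderson. Short proofs are narrow: resolution made simple. *J. ACM* 48, 2001.

[Besag 89] J. Besag and P. Clifford. Generalized Monte Carlo significance tests. *Biometrika* 76, 1989.

[Bhattacharyya 24] A. Bhattacharyya, D. Choo, S. Gayen and D. Myrisiotis. Learnability of parameter-bounded Bayes nets. arXiv:2407.00927, 2024.

[Brustle 20] J. Brustle, Y. Cai and C. Daskalakis. Multi-item mechanisms without item-independence: learnability via robustness. *EC*, 2020.

[Chickering 96] D. M. Chickering. Learning Bayesian networks is NP-complete. In *Learning from Data*, Springer, 1996.

[Chickering 04] D. M. Chickering, D. Heckerman and C. Meek. Large-sample learning of Bayesian networks is NP-hard. *JMLR* 5, 2004.

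[Chow 68] C. K. Chow and C. N. Liu. Approximating discrete probability distributions with dependence trees. *IEEE Trans. Information Theory* 14, 1968.

[Cooper 92] G. F. Cooper and E. Herskovits. A Bayesian method for the induction of probabilistic networks from data. *Machine Learning* 9, 1992.

[Dasgupta 99] S. Dasgupta. Learning polytrees. *UAI*, 1999.

[Feige 96] U. Feige, S. Goldwasser, L. Lovász, S. Safra and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *J. ACM* 43, 1996.

[Feige 98] U. Feige. A threshold of ln n for approximating set cover. *J. ACM* 45, 1998.

[Friedman 96] N. Friedman and M. Goldszmidt. Learning Bayesian networks with local structure. *UAI*, 1996.

[Hu 97] J. Hu and Y. Xiang. Learning belief networks in domains with recursively embedded pseudo independent submodels. *UAI*, 1997.

[Raghavendra 12] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

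[Raz 98] R. Raz. A parallel repetition theorem. *SIAM J. Computing* 27, 1998.

[Spirtes 91] P. Spirtes and C. Glymour. An algorithm for fast recovery of sparse causal graphs. *Social Science Computer Review* 9, 1991.

[Xiang 96] Y. Xiang, S. K. M. Wong and N. Cercone. Critical remarks on single link search in learning belief networks. *UAI*, 1996.
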